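# Optimal Data-Dependent Noise Against Gradient Reconstruction Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise and pruning are the two standard ways to protect a shared gradient from reconstruction. Chen, Gürsoy and Lei (2024) optimized each against a Bayesian Cramér–Rao bound, and the same per-parameter ratio came out of both problems. We ask what the best noise is when its law is arbitrary and may depend on the private input, and whether pruning still determines it. We show that it does. Among all defenses with independent coordinates and a prescribed mean, the least Fisher information at utility cost $C$ is $\Theta(\Lambda^2/C)$ once the noise is as large as the gradient. Here $\Lambda$ is the area under the optimal trade-off curve of an input-wise pruning problem. The constants are absolute: they do not depend on the model, the prior or the dimension. An explicit Poisson–gamma noise attains this rate. Its advantage over the best Gaussian noise is unbounded, even if the Gaussian variance depends on the data. For log-concave data, $\Lambda$ is within one logarithm of the value predicted by the "locally optimal" rule of Chen et al., and the logarithm is necessary.

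## 1 Introduction

In federated learning, clients keep their data and share gradients (McMahan et al., 2017). The gradients often suffice to reconstruct the data (Zhu et al., 2019), so clients add noise or prune coordinates before sharing.

Chen, Gürsoy and Lei (2024) made the choice of defense an optimization problem: minimize the average Fisher information about the input $x$, subject to a utility budget. They solved it for Gaussian noise of fixed variance and for pruning a fixed set of coordinates. Both solutions are governed by the ratio $\mathbb E\|\nabla g_i\|^2/\mathbb E g_i^2$, where $g_i(x)$ is the $i$-th coordinate of the gradient. Their implementation drops the expectations and evaluates the ratio at the private input. This can promise a much better trade-off. However, the variance then carries information about $x$ as well, and the formula does not count it.

This raises two questions. What is the best trade-off for data-dependent noise when all leakage is counted? And is the link between noise and pruning an accident of the two small families that were optimized? We show that the link is general, and that it answers the first question. Our contributions are:

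- We determine the optimal trade-off, up to absolute constants, as an integral of an optimal pruning curve (Theorem 1). The lower bound turns any noise into pruning rules. The upper bound turns pruning rules into noise.
- We show that at high noise levels Gaussian noise gains nothing from a data-dependent variance (Theorem 2). Our defense can gain an unbounded factor, already for a clipped linear gradient.
- We show that for log-concave data, in any dimension, the locally predicted trade-off is achievable up to a sharp logarithmic loss (Theorem 3).

Section 2 sets up the problem. Section 3 gives the results and the algorithm, and Section 4 works out three examples. Proofs are in the appendix.

### 1.1 Related Works

Hannun et al. (2021) use Fisher information to measure leakage from models. Farokhi and Sandberg (2018) minimize it over constrained additive noise. The closest work is Chen et al. (2024), whose objective and utility we keep.

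In differential privacy, Nikolov and Tang (2024) show that Gaussian noise is nearly optimal among unbiased mechanisms for mean estimation, a linear problem. Do and Alabi (2026) optimize a data-independent Gaussian covariance for a nonlinear release. Data-dependent noise goes back to smooth sensitivity (Nissim et al., 2007). Later work includes instance-optimal mechanisms (Asi and Duchi, 2020) and gradient noise of relative size (Hendrikx et al., 2023). To our knowledge, the Fisher-optimal data-dependent release of a general nonlinear function has not been characterized before.

Several of our tools are borrowed:

- Replacing a statistic by a less sensitive one that usually agrees with it is the Lipschitz extension method (Blocki et al., 2013; Kasiviswanathan et al., 2013).
- Removing bias by a telescoping sum is standard in simulation (Rhee and Glynn, 2015).
- Our basic noise has a Tweedie compound Poisson–gamma law (Jørgensen, 1987).
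- The integral defining $\Lambda$ has the form of a real interpolation norm (Bergh and Löfström, 1976). Results on Hardy–Sobolev spaces and their duals (Maz'ya and Verbitsky, 2005; Koskela and Saksman, 2008) suggested looking for such a quantity. We do not use them in the proofs.

## 2 Preliminaries

**Notations.** The input $x\in\Omega\subset\mathbb R^m$ has prior $\mathcal D$. The model gradient is $g(x)\in\mathbb R^d$. The symbol $\nabla$ always differentiates in $x$, and $W=W^{1,2}_{\rm loc}(\Omega)$. We write $\operatorname{clip}_P(a)=\max(-P,\min(a,P))$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.1 Defenses and Training Utility

A defense $S$ releases a random vector $y\in\mathbb R^d$ whose law depends on $x$. Let $f(x)=\mathbb E[y\mid x]$. Chen et al. use the utilities
$$U_1=\mathbb E[g\cdot y],\qquad U_2=-\mathbb E\operatorname{Var}(g\cdot y\mid x).$$
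We prescribe the mean $f$, which fixes $U_1$. The main cases are $f=g$ (gradient noise) and $f_i=\operatorname{clip}_P(g_i)$ (their version of DP-SGD).

**Assumption 1 (Prior).** $\Omega$ is open and connected, and $\mathcal D$ has a positive continuous density $p$ on it.

**Assumption 2 (Gradients).** Each $f_i$ lies in $W$, and $\mathbb E g_i^2$, $\mathbb E\|\nabla f_i\|^2$ and $\mathbb E g_i^2f_i^2$ are finite.

**Assumption 3 (Defenses).** The coordinates $y_i$ are independent given $x$. Each has a density $q_i(\cdot\mid x)$ with respect to a $\sigma$-finite measure $\nu_i$ on $\mathbb R$. The map $\Psi_i(x)=\sqrt{q_i(\cdot\mid x)}$ lies in $W^{1,2}_{\rm loc}(\Omega;L^2(\nu_i))$.

Independence is also assumed by Chen et al. The rest of Assumption 3 serves to define Fisher information, and it allows atoms, heavy tails and moving supports. The *cost* of a defense is
$$V(S)=-U_2=\sum_i\mathbb E\big[g_i^2\operatorname{Var}(y_i\mid x)\big],\qquad 0\cdot\infty:=0 .$$

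### 2.2 The Bayesian Cramér–Rao Lower Bound

The *leakage* of a defense is the average trace of its Fisher information matrix:
$$I(S)=\sum_i\mathbb E J_i(x),\qquad J_i(x)=4\sum_{l=1}^m\|\partial_l\Psi_i(x)\|_{L^2(\nu_i)}^2 .$$
If $\Omega=\mathbb R^m$ and $\sqrt p\in W^{1,2}(\mathbb R^m)$, every attacker $\hat x$ satisfies
$$\mathbb E\|\hat x(y)-x\|^2\ \ge\ \frac{m^2}{I(S)+\mathbb E\|\nabla\ln p\|^2}.\tag{1}$$
This is the van Trees inequality (Gill and Levit, 1995). Appendix A.7 verifies it under Assumption 3.

**Definition 1.** $I^*(C)$ is the infimum of $I(S)$ over defenses with mean $f$ and $V(S)\le C$.

Two benchmarks come from Chen et al. Put
$$G_i=\sqrt{\mathbb E g_i^2\;\mathbb E\|\nabla f_i\|^2},\qquad L_i=\mathbb E\big[|g_i|\,\|\nabla f_i\|\big],\qquad G=\sum_iG_i,\quad L=\sum_iL_i .$$
The best Gaussian noise of fixed variance has leakage $G^2/C$, by Cauchy–Schwarz. Their local rule takes the variance proportional to $\|\nabla f_i(x)\|/|g_i(x)|$. It would have leakage $L^2/C$ if the variance revealed nothing.

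## 3 Methodology

### 3.1 The Pruning Curve

Consider pruning with a little noise added to the surviving coordinates, and take $f=g$. Keeping coordinate $i$ leaks an amount proportional to $\mathbb E\|\nabla g_i\|^2$. Pruning it loses $\mathbb E g_i^2$ of the utility $U_1$. At exchange rate $t^2$, the optimal decision has value
$$\min\big(t^{-1}\mathbb E\|\nabla g_i\|^2,\ t\,\mathbb E g_i^2\big).$$

We now let a coordinate be pruned on some inputs and kept on others. Writing zero on the pruned inputs would generally create a jump, which has infinite Fisher information. So we allow any filler values there. The result is a *surrogate* $u$ that equals $f_i$ on the kept inputs. We charge its leakage $\mathbb E\|\nabla u\|^2$, and we charge the full weight $g_i^2$ of each pruned input.

**Definition 2.** The pruning curve of coordinate $i$ and its area are
$$K_i(t)=\inf_{u\in W}\Big\{\frac1t\,\mathbb E\|\nabla u\|^2+t\,\mathbb E\big[g_i^2\,\mathbf 1\{u\ne f_i\}\big]\Big\},\qquad \Lambda_i=\frac12\int_0^\infty K_i(t)\,\frac{dt}t .$$
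We write $\Lambda=\sum_i\Lambda_i$.

**Proposition 1.** $L_i\le\Lambda_i\le G_i$.

Both benchmarks are themselves areas under pruning curves. All-or-nothing pruning, $u\in\{0,f_i\}$, has area exactly $G_i$. Deciding separately at each input, and ignoring the cost of joining the pieces, gives area exactly $L_i$.

### 3.2 Optimal Gradient Noise

Let $C_0=\sum_i\mathbb E g_i^2f_i^2$. This is the cost of noise with standard deviation $|f_i(x)|$ in each coordinate.

**Theorem 1 (Optimal Gradient Noise).** *Under Assumptions 1 to 3, for every $C>0$,*
$$\max\Big\{\frac{L^2}{C},\ \frac{\Lambda^2}{8(C+C_0)}\Big\}\ \le\ I^*(C)\ \le\ \frac{32\,\Lambda^2}{C}.$$
*In particular, $I^*(C)\asymp\Lambda^2/C$ for $C\ge C_0$. The upper bound is achieved by defenses of the form in Algorithm 1.*

By (1), these defenses force a reconstruction error of at least
$$\frac{m^2}{32\Lambda^2/C+\mathbb E\|\nabla\ln p\|^2}.$$
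For $C\ge C_0$, no defense satisfying Assumption 3 can improve this certificate by more than a constant factor.

**Remark 1.** The range $C\ge C_0$ is the relevant one for overparameterized models. A defense with cost at most $C_0$ leaks at least $\Lambda^2/(16C_0)$. When the coordinates are comparable, this grows linearly in $d$, and the bound (1) tends to zero.

For the lower bound, we take any defense and trim the tails of its output until the second moment is at most $t$. The trimmed mean is a surrogate, and it is exact wherever nothing was trimmed. Hardy's inequality shows that the leakages of these surrogates, integrated over all $t$, total at most eight times the leakage of the defense.

For the upper bound, we release the differences between surrogates at successive scales. This needs a noise that switches off where a difference vanishes, without leaking much by doing so.

**Definition 3.** For $b\ne0$ and $s>0$, let $\mathrm{PG}(b,s)$ be the law of
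$$\frac{s}{3b}\,Z,\qquad N\sim\mathrm{Poisson}\Big(\frac{3b^2}{2s}\Big),\qquad Z\mid N\sim\mathrm{Gamma}(2N,1),$$
with $Z=0$ when $N=0$. Let $\mathrm{PG}(0,s)$ be the point mass at zero.

**Lemma 1.** *Let $b_1,\dots,b_n\in W$ and $s_1,\dots,s_n>0$. Let $y$ be a sum of independent draws from $\mathrm{PG}(b_k(x),s_k)$. Then $y$ satisfies Assumption 3, and*
$$\mathbb E[y\mid x]=\sum_kb_k,\qquad \operatorname{Var}(y\mid x)=\sum_ks_k\mathbf 1\{b_k\ne0\},\qquad J\le9\sum_k\frac{\|\nabla b_k\|^2}{s_k}.$$

Thus $\mathrm{PG}(b,s)$ leaks at most nine times as much as $\mathcal N(b,s)$, and it costs nothing where $b=0$. It outputs exactly zero with probability $e^{-3b^2/(2s)}$, so it acts as both noise and random pruning.

### 3.3 Optimal Gaussian Noise

For $y_i\sim\mathcal N(f_i(x),\sigma_i(x)^2)$ with $\ln\sigma_i\in W$, a direct calculation gives
$$J_i=\frac{\|\nabla f_i\|^2}{\sigma_i^2}+2\|\nabla\ln\sigma_i\|^2.\tag{2}$$
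Let $I_{\rm Gauss}(C)$ be the infimum of the leakage over these defenses with cost at most $C$.

**Theorem 2 (Optimal Gaussian Noise).** $\displaystyle\lim_{C\to\infty}C\,I_{\rm Gauss}(C)=G^2$.

So the fixed variances of Chen et al. are asymptotically optimal among all Gaussian variance rules. Beating them at high noise requires a different law.

**Remark 2.** Chen et al. derive the local rule for a prior concentrated near one point. When it is evaluated at the private input, the last term of (2) appears, and scaling up the noise does not reduce it. If $f_i=g_i$ is $C^2$ and has a zero with nonzero derivative, that term has infinite mean. Flooring $|g_i|$, as their algorithm does, removes this singularity. The term still does not decay with the noise scale.

### 3.4 Log-Concave Data

Although the local rule does not deliver $L^2/C$, another defense comes close when the prior is log-concave.

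**Theorem 3 (Log-Concave Data).** *Let $f=g$ and $L>0$. Let $p=e^{-\varphi}$ on $\mathbb R^m$, with $\varphi$ convex and $\nabla\varphi$ Lipschitz. Then*
$$L\le\Lambda\le L\Big(1+114\ln\frac GL\Big).$$
*Consequently, for every $C>0$,*
$$\frac{L^2}C\le I^*(C)\le\frac{32L^2}{C}\Big(1+114\ln\frac GL\Big)^2 .$$

The hypothesis covers any log-concave law smoothed by a Gaussian. The Lipschitz constant does not enter the bound. Fixed noise loses a factor $(G/L)^2$ against the local prediction, whereas our defense loses $O(\ln^2(eG/L))$. Section 4 shows that neither the logarithm nor log-concavity can be dropped.

### 3.5 Algorithm design

> **Algorithm 1: Poisson–Gamma Gradient Noise (one coordinate)**
>
> **Input:** private $x$; surrogates $u_0=0,u_1,\dots,u_n=f_i$; variances $s_1,\dots,s_n$.
>
> **Step 1:** Compute $b_k=u_k(x)-u_{k-1}(x)$ for $k=1,\dots,n$.
>
> **Step 2:** Draw $z_k\sim\mathrm{PG}(b_k,s_k)$ independently.
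>
> **Step 3:** Return $y_i=z_1+\dots+z_n$.

The surrogates and variances may depend on the model and the prior. They must be fixed before $x$ is seen. For any such choice, the output has mean exactly $f_i(x)$, and Lemma 1 bounds its leakage. Theorem 1 uses near-minimizers of $K_i(t)$ on a geometric grid of ratio $16$, with variances proportional to $t$.

## 4 Examples

We consider one gradient coordinate. In the first two rows, $x\sim\mathcal N(0,I_m)$. In the third, $m=1$ and $\mathcal D=\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$. We take $P\le1$, $\varepsilon\le\frac12$ and $a\ge2$. In each row $C_0\le1$, so $C\,I^*(C)\asymp\Lambda^2$ for $C\ge1$. The entries hold up to absolute constants and are proved in Appendix B.

| Example | Local prediction $L^2$ | Optimum $\Lambda^2$ | Gaussian $G^2$ |
|---|---|---|---|
| $g=x_1$, $f=\operatorname{clip}_P(x_1)$ | $P^4$ | $P^2$ | $P$ |
| $f=g=\operatorname{clip}_1(x_1/\varepsilon)$ | $1$ | $\ln^2(1/\varepsilon)$ | $1/\varepsilon$ |
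| $f=g=\operatorname{clip}_1(ax)$ | $e^{-a^2}$ | $ae^{-a^2/2}$ | $ae^{-a^2/2}$ |

### 4.1 DP-SGD

The local rule adds no noise to a clipped coordinate and predicts leakage of order $P^4/C$. No defense achieves this. The optimum is of order $P^2/C$, which still improves on Gaussian noise by a factor of order $1/P$.

For $P=2^{-n}$, the choice
$$u_k=P\operatorname{clip}_1(2^{k-1}g),\qquad s_k=\alpha4^k,\qquad k=1,\dots,n+1,$$
attains the optimal order. It needs only $g(x)$ and no Jacobian.

### 4.2 Saturating Gradients

In the second row, the pruning curve is of constant size for $1\le t\le1/\varepsilon$. Each scale therefore contributes equally to $\Lambda$. This shows that the logarithm in Theorem 3 is necessary.

### 4.3 Clustered Data

In the third row, the gradient changes only in the low-density gap between two clusters. The local prediction is far too optimistic, and fixed Gaussian noise is optimal up to a constant. So Theorem 3 fails without log-concavity.

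## 5 Discussion

Optimal noise and optimal pruning are linked for every model and prior. The first is the area under the trade-off curve of the second, provided that pruning may depend on the input.

The result has several limits. It concerns independent coordinates, and correlated noise remains open. For $C\ll C_0$, our upper and lower bounds need not match. We optimize the certificate (1), which can be smaller than the true reconstruction error and does not imply differential privacy. Finally, computing near-optimal surrogates requires knowledge of the prior. We give no efficient method for doing so in a large network, and we report no experiments.

## A MISSING PROOFS

When one coordinate is fixed, we drop its index and write $w=g^2$. We use two standard facts about Sobolev maps with values in $\mathbb R$ or in a separable Hilbert space.

- Two such maps have the same gradient almost everywhere on the set where they agree.
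- A map is in $W^{1,2}_{\rm loc}$ exactly when it and its difference quotients are locally bounded in $L^2$. The quotients then converge in $L^2_{\rm loc}$. In particular, Lipschitz images of such maps are again in $W^{1,2}_{\rm loc}$.

### A.1 Proof of Proposition 1

For $A,B\ge0$,
$$\frac12\int_0^\infty\min(A/t,\,tB)\,\frac{dt}t=\sqrt{AB}.\tag{3}$$
Taking $u=f$ or $u=0$ gives
$$K(t)\le\min\big(\mathbb E\|\nabla f\|^2/t,\ t\,\mathbb Ew\big),\tag{4}$$
so $\Lambda\le G$.

Since $\nabla u=\nabla f$ a.e. on $\{u=f\}$, we also have $K(t)\ge\mathbb E\min(\|\nabla f\|^2/t,\,tw)$. Applying (3) inside the expectation gives $\Lambda\ge L$. ∎

### A.2 Proof of Lemma 1

Let $b\neq0$ and $r=3b^2/(2s)$. Then $\mathbb EZ=2r$ and $\operatorname{Var}Z=\mathbb E[2N]+\operatorname{Var}(2N)=6r$. Hence $\mathrm{PG}(b,s)$ has mean $b$ and variance $s$. This proves the first two formulas.

The affinity of two densities is $\int\sqrt{qq'}$. It is multiplicative over independent draws and cannot decrease under post-processing. We compute it for the pair $(N,\,sZ/(3b))$ at parameters $b$ and $b'$.

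Given $N=n\ge1$, the two scaled gamma laws have affinity $\rho^n$, where
$$\rho=\frac{4bb'}{(b+b')^2}\ \text{ if }bb'>0,\qquad \rho=0\ \text{ otherwise}.$$
Summing over $n$, the affinity of the pair is $\exp\big(-\tfrac{r+r'}2+\rho\sqrt{rr'}\big)$. If $bb'>0$, minus its logarithm equals
$$\frac3{4s}(b-b')^2\Big(1+\frac{2bb'}{(b+b')^2}\Big)\le\frac{9}{8s}(b-b')^2 .$$
If $bb'\le0$, it equals $\frac3{4s}(b^2+b'^2)$, which obeys the same bound.

The sum $y$ has a density with respect to $\nu=\delta_0+\text{Lebesgue}$. Using $2(1-e^{-z})\le2z$,
$$\|\Psi(x)-\Psi(x')\|_{L^2(\nu)}^2\le\sum_k\frac9{4s_k}\big(b_k(x)-b_k(x')\big)^2 .$$
Taking difference quotients gives Assumption 3 and the bound on $J$. ∎

### A.3 Proof of Theorem 1: Upper Bound

Fix a coordinate and $\delta>0$. We have
$$\int_1^{16}\sum_{k\in\mathbb Z}K(16^k\tau)\,\frac{d\tau}\tau=2\Lambda .$$
So for some $\tau$, the grid $t_k=16^k\tau$ satisfies $\sum_kK(t_k)\le2\Lambda/\ln16$.

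Choose $u_k=0$ for $k\le-n$, choose $u_k=f$ for $k\ge n$, and choose a near-minimizer of $K(t_k)$ in between. Put
$$A=\sum_{k\in\mathbb Z}\frac{\mathbb E\|\nabla u_k\|^2}{t_k},\qquad B=\sum_{k\in\mathbb Z}t_k\,\mathbb E\big[w\mathbf 1\{u_k\ne f\}\big].$$
The two tails are geometric series that vanish as $n\to\infty$. We can therefore arrange
$$A+B<\frac{2(\Lambda+\delta)}{\ln16}.$$
If $B=0$, replace it by a small positive number that preserves this inequality.

Apply Lemma 1 with $b_k=u_k-u_{k-1}$ and $s_k=\alpha t_{k-1}$, for $-n<k\le n$. The mean is $f$. By Minkowski's inequality, the leakage is at most
$$\frac9\alpha\sum_k\frac{\mathbb E\|\nabla u_k-\nabla u_{k-1}\|^2}{t_{k-1}}\le\frac9\alpha\big(4\sqrt A+\sqrt A\big)^2=\frac{225A}{\alpha}.$$
If $b_k\ne0$, then $u_k\ne f$ or $u_{k-1}\ne f$. So the cost is at most $\frac{17}{16}\alpha B$.

The product of these two bounds does not depend on $\alpha$. Since $AB\le(A+B)^2/4$, it is at most
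$$\frac{225\cdot17}{16\,(\ln16)^2}(\Lambda+\delta)^2\le31.1\,(\Lambda+\delta)^2 .$$

Restore the indices. Choose $\alpha_i$ so that the cost bound for coordinate $i$ equals $C(\Lambda_i+\delta)/(\Lambda+d\delta)$. The total cost is at most $C$, and the total leakage is at most $31.1(\Lambda+d\delta)^2/C$. Taking $\delta$ small gives a defense with leakage at most $32\Lambda^2/C$ when $\Lambda>0$. It gives $I^*(C)=0$ when $\Lambda=0$. ∎

### A.4 Proof of Theorem 1: Lower Bound

**Lemma 2.** *Let $y$ be one coordinate of a defense, with mean $f$, information $J$, and second moment $M(x)=\mathbb E[y^2\mid x]\in[0,\infty]$. There are functions $u_t\in W$, for $t>0$, and a measurable $H(t,x)$ such that:*

1. *$u_t=f$ a.e. on $\{M\le t\}$;*
2. *$\|\nabla u_t\|\le H(t,\cdot)$ a.e., and $\int_0^\infty H(t,x)^2\,t^{-2}dt\le8J(x)$;*
3. *$\|\nabla u_t\|^2\le MJ$ a.e. on $\{M<\infty\}$.*

*Proof.* **The surrogates.** Write $y_\pm=\max(\pm y,0)$. For $\psi\in L^2(\nu)$, let $\mathcal A^\pm(\psi)$ be the set of measurable $a:\mathbb R\to[0,1]$ with $\int y_\pm^2\,a\,\psi^2d\nu\le t$. Define
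$$T^\pm(\psi)=\sup_{a\in\mathcal A^\pm(\psi)}\int y_\pm a\,\psi^2\,d\nu,\qquad N^\pm_\psi(h)=\sup_{a\in\mathcal A^\pm(\psi)}\int y_\pm a\,|\psi|\,|h|\,d\nu .$$
By Cauchy–Schwarz, $N^\pm_\psi$ is a seminorm with $N_\psi^\pm(h)\le\sqrt t\,\|h\|$. In particular $T^\pm(\psi)=N_\psi^\pm(\psi)$ is finite.

Let $a\in\mathcal A^\pm(\psi)$ and $\psi'\in L^2(\nu)$. There is an $a'\in\mathcal A^\pm(\psi')$ with $a'\psi'^2=a\min(\psi^2,\psi'^2)$. Since $(\psi^2-\psi'^2)_+\le2|\psi|\,|\psi-\psi'|$, this gives
$$T^\pm(\psi)-T^\pm(\psi')\le2N_\psi^\pm(\psi-\psi').\tag{5}$$
Thus $T^\pm$ is $2\sqrt t$-Lipschitz, and $u_t^\pm=T^\pm\circ\Psi$ lies in $W$.

Put $u_t=u_t^+-u_t^-$. Where $M\le t$, the choice $a\equiv1$ is allowed in both suprema, so $u_t=f$. This proves 1.

**Their gradients.** Let $D_x=\big(\sum_l(\partial_l\Psi(x))^2\big)^{1/2}\in L^2(\nu)$, so that $\|D_x\|^2=J(x)/4$.

Fix a unit vector $e$. Apply (5) to $\Psi(x)$ and $\Psi(x+\epsilon e)$, and divide by $\epsilon$. Let $\epsilon\downarrow0$ along a sequence for which the difference quotients of $\Psi$ and $u_t^\pm$ converge a.e. We obtain
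$$-\partial_eu_t^\pm(x)\le2N^\pm_{\Psi(x)}(\partial_e\Psi(x))\le2N^\pm_{\Psi(x)}(D_x).$$
Taking a countable dense set of directions gives $\|\nabla u_t^\pm\|\le2N^\pm_{\Psi(x)}(D_x)$ a.e.

The functions $y_+$ and $y_-$ have disjoint supports. Therefore
$$\|\nabla u_t(x)\|\le2\sup\Big\{\int|y|\,a\,\Psi(x)D_x\,d\nu\ :\ 0\le a\le1,\ \int y^2a\,\Psi(x)^2d\nu\le2t\Big\}.\tag{6}$$
Bounding $a$ by $1$ and applying Cauchy–Schwarz proves 3.

**Integrating over $t$.** Fix $x$. Put $d\mu=y^2\Psi(x)^2d\nu$ and $k=D_x/(|y|\Psi(x))$, which is defined $\mu$-a.e. Then $\int k^2d\mu\le J(x)/4$.

The supremum in (6) is that of $\int ak\,d\mu$ subject to $0\le a\le1$ and $\int a\,d\mu\le2t$. It is at most
$$\int_0^{2t}k^*(s)\,ds=\inf_{\lambda\in\mathbb Q_{>0}}\Big\{2t\lambda+\int(k-\lambda)_+\,d\mu\Big\},$$
where $k^*$ is the decreasing rearrangement of $k$ with respect to $\mu$. Let $H(t,x)$ be twice this quantity. The right-hand formula shows that $H$ is measurable.

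Hardy's inequality states that $\int_0^\infty\big(\frac1s\int_0^sk^*\big)^2ds\le4\int_0^\infty(k^*)^2$. Substituting $s=2t$,
$$\int_0^\infty\frac{H(t,x)^2}{t^2}\,dt=8\int_0^\infty\Big(\frac1s\int_0^sk^*\Big)^2ds\le32\int k^2d\mu\le8J(x).$$
This proves 2. ∎

Now take a defense with finite leakage and cost at most $C$. Let $I_i$ and $V_i$ be the leakage and cost of coordinate $i$.

For $\alpha>0$, use $u_t$ as a competitor in $K_i(\alpha t)$:
$$K_i(\alpha t)\le\frac{\mathbb EH(t,x)^2}{\alpha t}+\alpha t\,\mathbb E\big[w\mathbf 1\{M>t\}\big].$$
Integrating against $dt/t$ gives $2\Lambda_i\le8I_i/\alpha+\alpha\,\mathbb E[wM]$. Here $\mathbb E[wM]=V_i+\mathbb Eg_i^2f_i^2$. Optimizing over $\alpha$,
$$\Lambda_i\le\sqrt{8I_i\,\big(V_i+\mathbb Eg_i^2f_i^2\big)} .$$
Summing over $i$ with Cauchy–Schwarz gives $\Lambda^2\le8\,I(S)\,(C+C_0)$.

For the other bound, parts 1 and 3 of Lemma 2 give $\|\nabla f\|^2\le MJ$ a.e. on $\{M<\infty\}$. Apply this to $y-c$ for every rational $c$. We obtain the Cramér–Rao inequality $\|\nabla f\|^2\le J\operatorname{Var}(y\mid x)$ a.e. where the variance is finite. This includes almost all of $\{w>0\}$. Hence $L_i\le\sqrt{I_iV_i}$, and $L^2\le I(S)\,C$. ∎

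### A.5 Proof of Theorem 2

Fixed variances give $C\,I_{\rm Gauss}(C)\le G^2$.

Conversely, take Gaussian defenses $S_n$ with cost at most $C_n\to\infty$ and with $C_nI(S_n)$ convergent. By (2), $\mathbb E\|\nabla\ln\sigma_{n,i}\|^2\to0$ for each $i$.

Assumption 1 and the local Poincaré inequality give constants $c_{n,i}>0$ with $\ln(\sigma_{n,i}/c_{n,i})\to0$ in $L^2_{\rm loc}(\Omega)$. Pass to a subsequence along which this holds a.e. for every $i$. By (2) and Fatou's lemma,
$$\liminf_n I_{n,i}V_{n,i}\ \ge\ \liminf_n\ \mathbb E\Big[\|\nabla f_i\|^2\frac{c_{n,i}^2}{\sigma_{n,i}^2}\Big]\,\mathbb E\Big[g_i^2\frac{\sigma_{n,i}^2}{c_{n,i}^2}\Big]\ \ge\ G_i^2 .$$
Since $C_nI(S_n)\ge\big(\sum_i\sqrt{I_{n,i}V_{n,i}}\big)^2$, the limit is at least $G^2$. ∎

### A.6 Proof of Theorem 3

We need an auxiliary Lusin-type approximation. We use it only as a tool and include a proof for completeness. Ambrosio et al. (2018) prove related dimension-free approximations for exponents above one. The projection used below is familiar from sandpile models (Evans et al., 1997).

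**Lemma 3.** *Let $\mathcal D$ be as in Theorem 3. Let $h\in W$ be bounded, with $\mathbb E\|\nabla h\|<\infty$. For all $\alpha,\beta>0$, some $v\in W$ satisfies*
$$\alpha\,\mathbb E\|\nabla v\|^2+\beta\,\mathcal D(v\ne h)\le2\sqrt{\alpha\beta}\;\mathbb E\|\nabla h\| .$$

*Proof.* Put $\lambda=\sqrt{\beta/\alpha}$. Let $v$ be the projection of $h$, in $L^2(\mathcal D)$, onto the closed convex set of $\lambda$-Lipschitz functions. It suffices to prove:

- (a) $\|\nabla v\|=\lambda$ a.e. on $\{v\ne h\}$;
- (b) $\mathbb E\|\nabla v\|\le\mathbb E\|\nabla h\|$.

Indeed, each term on the left is then at most $\sqrt{\alpha\beta}\,\mathbb E\|\nabla h\|$.

*Proof of (a).* Let $r=h-v$, and assume $r\neq0$. By the variational inequality for projections, $v$ maximizes $\mathbb E[rv']$ over $\lambda$-Lipschitz $v'$. Adding constants shows $\mathbb Er=0$.

So $r_+\mathcal D$ and $r_-\mathcal D$ have equal mass, and they have finite first moments. Kantorovich–Rubinstein duality gives a coupling $\Gamma$ of these measures with
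$$v(x)-v(x')=\lambda\|x-x'\|\qquad\Gamma\text{-a.e.}\tag{7}$$
The marginals are mutually singular, so $x\ne x'$ for $\Gamma$-a.e. pair. Then $v$ has slope $\lambda$ along the segment joining them. Hence $\|\nabla v\|=\lambda$ at either endpoint where $v$ is differentiable. This proves (a).

*Proof of (b).* First let $h$ be Lipschitz. Let $X_s^x$ solve $dX=-\nabla\varphi(X)\,ds+\sqrt2\,dB$ from $x$. This diffusion is reversible for $\mathcal D$. With a common Brownian motion, convexity of $\varphi$ gives $\|X_s^x-X_s^{x'}\|\le\|x-x'\|$.

For a pair satisfying (7), it follows that $v(x)-v(X_s^x)\ge v(x')-v(X_s^{x'})$. Thus the function
$$\zeta(x)=\mathbb E\operatorname{sgn}\big(v(x)-v(X^x_s)\big)$$
satisfies $\zeta(x)\ge\zeta(x')$ for $\Gamma$-a.e. pair.

Start the diffusion from $\mathcal D$. Convexity of $|\cdot|$ and reversibility give
$$\mathbb E|h(X_0)-h(X_s)|-\mathbb E|v(X_0)-v(X_s)|\ \ge\ 2\,\mathbb E[r\zeta]=2\int\big(\zeta(x)-\zeta(x')\big)\,d\Gamma\ \ge\ 0 .$$
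Divide by $\sqrt s$ and let $s\to0$. The drift contributes $O(s)$ to the displacement in $L^1$. By Rademacher's theorem and dominated convergence, the two terms tend to $\frac2{\sqrt\pi}\mathbb E\|\nabla h\|$ and $\frac2{\sqrt\pi}\mathbb E\|\nabla v\|$. This proves (b) for Lipschitz $h$.

For general $h$, cut off and mollify to obtain Lipschitz $h_n\to h$ in $L^2(\mathcal D)$ with $\nabla h_n\to\nabla h$ in $L^1(\mathcal D)$. The projections converge in $L^2(\mathcal D)$, and their uniformly bounded gradients converge weakly. Lower semicontinuity gives (b). ∎

**One coordinate.** We show that $K(t)\le114L$ for all $t$.

For $j\in\mathbb Z$, let $\eta_j$ be the continuous function that:

- vanishes on $(-\infty,2^{j-1}]$;
- is linear on $[2^{j-1},2^j]$;
- equals the identity on $[2^j,2^{j+1}]$;
- is constant afterwards.

Then $0\le\eta_j(z)\le\min(z_+,2^{j+1})$. For $2^k<z<2^{k+1}$ we have $\sum_j2^j\eta_j'(z)=5\cdot2^k\le5z$. So the functions $h_j^\pm=\eta_j(\pm g)$ satisfy
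$$\sum_{j,\pm}2^j\,\mathbb E\|\nabla h_j^\pm\|\le5L.\tag{8}$$

Apply Lemma 3 to $h_j^\pm$ with $\alpha=8/t$ and $\beta=4^{j+2}t$, obtaining $v_j^\pm$. Truncate $v_j^\pm$ to $[0,2^{j+1}]$, which increases neither term in the lemma. Define
$$v^\pm=\max_{|j|\le n}v_j^\pm,\qquad u=\operatorname{median}\big(v^+,\,-v^-,\,2(v^+-v^-)\big).$$
Then $u=v^+$ where $v^+\ge2v^-$, and $u=-v^-$ where $v^-\ge2v^+$. Also
$$\|\nabla u\|^2\le8\sum_{j,\pm}\|\nabla v_j^\pm\|^2\quad\text{a.e.}$$

Suppose $2^k\le g(x)<2^{k+1}$ with $|k|\le n$. Suppose also that $v_j^\pm(x)=h_j^\pm(x)$ for both signs and every $j\ge k-1$ with $|j|\le n$. The remaining $v_j^\pm$ are at most $2^{k-1}$. So $v^+(x)=g(x)$ and $v^-(x)\le g(x)/2$, which gives $u(x)=g(x)$.

If instead the equality fails for some $j\ge k-1$, then $g(x)^2\le4^{j+2}$. Negative values of $g$ are symmetric. Therefore
$$g^2\mathbf 1\{u\ne g\}\le\sum_{j,\pm}4^{j+2}\mathbf 1\{v_j^\pm\ne h_j^\pm\}+g^2\mathbf 1\big\{|g|\notin[2^{-n},2^{n+1})\big\}.$$
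The mean of the last term vanishes as $n\to\infty$. Lemma 3 and (8) now give
$$K(t)\le2\sqrt{128}\cdot5L\le114L .$$

If $L=0$, then $\nabla g=0$ a.e. and $\Lambda=G=0$. Otherwise put $t_1=L/\mathbb Eg^2$ and $t_2=\mathbb E\|\nabla g\|^2/L$, so that $t_2/t_1=(G/L)^2\ge1$. Use (4) outside $[t_1,t_2]$ and the new bound inside it:
$$2\Lambda\le L+228\,L\ln(G/L)+L .$$

**All coordinates.** Jensen's inequality gives $\sum_iL_i\ln(G_i/L_i)\le L\ln(G/L)$. This proves the upper bound on $\Lambda$. The remaining claims follow from Proposition 1 and Theorem 1. ∎

### A.7 Proof of Inequality (1)

Assume $I(S)<\infty$, and let $\Phi(x,y)=\sqrt{p(x)\prod_iq_i(y_i\mid x)}$. Each $\Psi_i$ has unit norm, so it is orthogonal to its derivatives. Hence
$$4\iint\|\nabla\Phi\|^2=\mathbb E\|\nabla\ln p\|^2+I(S).$$
For a.e. $y$, the function $\Phi(\cdot,y)$ lies in $W^{1,2}(\mathbb R^m)$. Heisenberg's inequality gives
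$$m\int\Phi^2dx\le2\Big(\int\|x-\hat x(y)\|^2\Phi^2dx\Big)^{1/2}\Big(\int\|\nabla\Phi\|^2dx\Big)^{1/2}.$$
Integrate over $y$ and apply Cauchy–Schwarz. ∎

## B EXAMPLE DETAILS

The values of $L$ and $G$ follow directly from their definitions. For the third row, use $p(x)\asymp e^{-a^2/2}$ on $|x|\le1/a$.

For lower bounds on $K$, we may fix $x_2,\dots,x_m$ and work in one dimension. Suppose $f=\pm h$ on the intervals $\pm[\ell,\ell']$. A surrogate either differs from $f$ throughout one of these intervals, or takes both values $\pm h$ in $[-\ell',\ell']$. In the second case, Cauchy–Schwarz bounds $\mathbb E(u')^2$ from below. By symmetry of $p$ and $g^2$,
$$K(t)\ge\min\Big\{t\int_\ell^{\ell'}g^2p,\ \ \frac{4h^2}{t\int_{-\ell'}^{\ell'}1/p}\Big\}.\tag{9}$$

**DP-SGD.** With $[\ell,\ell']=[1,2]$, (9) gives $K(t)\gtrsim\min(t,P^2/t)$. So $\Lambda\gtrsim P$ by (3).

For $P\le t\le1/P$, take $r=\sqrt{P/t}\in[P,1]$ and $u=P\operatorname{clip}_1(x_1/r)$. Then
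$$K(t)\lesssim\frac{P^2}{rt}+tr^3\asymp P^{3/2}t^{-1/2}.$$
By (4), the same bound holds for $t>1/P$, and $K(t)\le t$ for $t<P$. Integrating gives $\Lambda\lesssim P$.

For the explicit surrogates of Section 4.1, we have $\mathbb E\|\nabla b_k\|^2\lesssim P^22^k$ and $\mathbb E[g^2\mathbf 1\{b_k\ne0\}]\lesssim8^{-k}$. Lemma 1 then gives leakage $O(P^2/\alpha)$ at cost $O(\alpha)$.

**Saturating gradients.** For $1\le t\le1/\varepsilon$, apply (9) with $[\ell,\ell']=[1/t,2/t]$. It gives $K(t)\gtrsim1$, so $\Lambda\gtrsim\ln(1/\varepsilon)$. Theorem 3 gives the matching upper bound.

**Clustered data.** Take $[\ell,\ell']=[a-1,a]$. Since $(a-x)^2\le a^2-ax$ on $[0,a]$,
$$\int_{-a}^a\frac1p\lesssim\int_0^ae^{(a-x)^2/2}dx\le\frac2a\,e^{a^2/2}.$$
So (9) gives $K(t)\gtrsim\min\big(t,\ ae^{-a^2/2}/t\big)$. By (3), $\Lambda\gtrsim\sqrt a\,e^{-a^2/4}\asymp G$. Proposition 1 gives the reverse inequality. ∎
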